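\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of the uniform-in-time convergence rate for\\
concentrated real-pole approximation of the exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of G\"uttel and Shao
[arXiv:2511.21858] on the approximation of $\exp(-tz)$, for $z\ge0$ and $t$ in a
compact interval of positive times, by rational functions of degree $n$ with all
poles at $-nq$. The theorem gives the asymptotic convergence rate for each fixed
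$q>0$, and hence the best $q$. The original proof rests on a result of Andersson
for a single time point, which we prove rather than assume. The upper bound comes
from a geometric series and holds with an explicit constant for every degree. The
lower bound comes from one test function and dominated convergence. Neither uses a
saddle-point expansion, and each treats all $q>0$ at once.
\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric positive semidefinite matrix. Solving
$\bm u'+A\bm u=\bm 0$, $\bm u(0)=\bm b$, over a time interval
$T=[t_{\min},t_{\max}]$ with $0<t_{\min}<t_{\max}$ means evaluating
$\exp(-tA)\bm b$ for many values of $t$. For large $A$ it pays to replace the
exponential by rational functions
\[
  r_{t,n}(z)=\frac{p_{t,n}(z)}{(z+nq)^n},\qquad \deg p_{t,n}\le n,
\]
in which $q>0$ is the same for all $t$, because one factorization of $A+nqI$ then
serves the whole interval. The spectral theorem gives
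\begin{equation}\label{matrix}
  \|r_{t,n}(A)\bm b-\exp(-tA)\bm b\|_2
  \le \|\bm b\|_2\,\sup_{z\ge0}|r_{t,n}(z)-\exp(-tz)|,
\end{equation}
so the choice of $q$ is a question of scalar approximation on the half-line.

For the single time $t=1$ this question is classical. Saff, Sch\"onhage and
Varga~\cite{SSV} obtained geometric convergence with $q=1$. Borwein~\cite{Bor}
confirmed a conjecture of Kaufman and Taylor~\cite{KT} by showing that nothing is
gained by separating the real poles. Andersson~\cite{And} found the convergence
rate $\tilde H(q)$ for every $q$, and showed that its least value is
$\tilde H(1/\sqrt2)=\sqrt2-1$. Grimm's exposition~\cite{Gri} of that result goes
through the Faber transform, approximation on the unit disk, and an extremal curve.

G\"uttel and Shao~\cite[Theorem~2.2]{GS} showed that the asymptotically best $q$
for the interval $T$ is the one that minimizes $\sup_{t\in T}\tilde H(qt)$; a
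weighted version appears in~\cite{GS2}. They rescale time, exchange the limit in
$n$ with the supremum over $t$, and quote Andersson's theorem. The analytic work
thus lies in~\cite{And}. The exchange also needs some uniformity in $q$, which the
pointwise statement quoted in~\cite{GS} does not provide, although Andersson's
original formulation does allow $q$ to vary with $n$ (see~\cite[Section~1]{XZ}).

More recently, Xue and Zhang~\cite{XZ,XZ2} determined the exact order
$n^{-1/2}\tilde H(q)^n$ of the error at $t=1$ for $q<3\sqrt3/2\approx2.598$. They
expand the Chebyshev or Faber coefficients at two conjugate saddle points, and then
prove that the two contributions cannot cancel in all of several neighboring
coefficients. The saddles merge at $q=3\sqrt3/2$. The time-uniform problem needs
the rate beyond this point too: the optimal values of $qt_{\max}$ reported
in~\cite[Table~1]{GS} for $t_{\max}/t_{\min}=10^2,10^3,10^4$ are $2.67$, $4.31$ and
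$7.47$.

Here we prove the theorem of G\"uttel and Shao from first principles, using Fourier
series, Cauchy's theorem and dominated convergence. The main simplification is in
the lower bound. We work slightly away from the saddle, at a point where the phase
has a small positive derivative, and test the error against a Fej\'er kernel
centered there. Only that first derivative enters the limit. It then makes no
difference whether there are two saddles, one saddle or a degenerate saddle, and
there is no cancellation to exclude.

Several ingredients are borrowed. The rate function and its cubic equation are
Andersson's. The coefficient integral in our upper bound is that
of~\cite[Lemma~3.1]{XZ}. For $q<3\sqrt3/2$, the case $\mu=0$ of Lemma~\ref{line}
is contained in~\cite[Lemma~3.3]{XZ}, with the same derivative computation, and
identity~\eqref{envelope} appears in~\cite[proof of Lemma~3.6]{XZ2}. Testing
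against a holomorphic function is the easy half of Hardy space
duality~\cite[Chapter~IV]{Gar}. The move away from the saddle is modeled on the
proof of Cram\'er's large deviation lower bound by exponential tilting and the weak
law of large numbers~\cite[Section~2.2]{DZ}. Our account of~\cite{And} is based on
\cite{Gri,GS,XZ}, and some of these ingredients may already occur there.

Section~\ref{poles} contains the complete proof. Its three theorems are numbered
like their counterparts in~\cite{GS}, the main one being Theorem~\ref{main}.
Section~\ref{evaluation} applies the upper bound to computable approximants, and
Section~\ref{conclusions} concludes.

\section{Asymptotically optimal concentrated real poles}\label{poles}

We keep the notation of~\cite{GS}. For $q>0$ and $n\ge1$, the class
$\mathcal R^n_q$ consists of the functions $p(z)/(z+nq)^n$, where $p$ is a real
polynomial of degree at most $n$. The best errors at time $t$ and over $T$ are
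\[
  \rho^t_n(q)=\inf_{r\in\mathcal R^n_q}\,\sup_{z\ge0}|r(z)-\exp(-tz)|,
  \qquad
  \rho^T_n(q)=\sup_{t\in T}\rho^t_n(q).
\]
Among the roots of
\begin{equation}\label{cubic}
  q(w^3-w)+1=0
\end{equation}
with $\Im w\ge0$, let $\tilde q$ be the one of smallest positive real part. Put
\[
  B(w)=\frac{1-w}{1+w},\qquad F(w)=e^{qw^2}B(w),\qquad
  \tilde H(q)=|F(\tilde q)|
  =\Big|\frac{\tilde q-1}{\tilde q+1}\Big|\,e^{q\Re(\tilde q^2)} .
\]

Throughout, $w=x+iy$. For $x\ge0$ we have $|B(w)|\le1$, with equality only when
$x=0$, and so $|F(w)|\le e^{q(x^2-y^2)}$. Hence, if $h$ is bounded and holomorphic
on the closed right half-plane, Cauchy's theorem shows that
\begin{equation}\label{J}
  J_n(h)=\int_{\mathbb R}F(x+iy)^n\,h(x+iy)\,dy
  \quad\text{is independent of } x\ge0 .
\end{equation}
Both error bounds will come from choosing the line of integration well. The choice
is governed by the logarithmic derivative
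\[
  L(w)=\frac{F'(w)}{F(w)}=2qw-\frac{2}{1-w^2},
\]
whose zeros are the roots of~\eqref{cubic}.

\begin{lemma}\label{line}
For $q>0$ and $0\le\mu<2q$ there is a point $v=v(q,\mu)\neq1$ with $\Re v>0$,
depending continuously on $(q,\mu)$, such that $v(q,0)=\tilde q$ and
\[
  L(v)=\mu,\qquad |F(w)|\le|F(v)|\quad\text{whenever }\Re w=\Re v .
\]
\end{lemma}

\begin{proof}
The solutions of $L(w)=\mu$ are the roots of $P(w)=(2qw-\mu)(w^2-1)+2$. Their sum
is nonnegative and their product is negative. Since $P(-1)=2$, one root lies in
$(-\infty,-1)$. The other two then have positive sum and product, so they are
either both positive or complex conjugates in the right half-plane. Let $v$ be the
smaller one in the first case and the upper one in the second. The pair varies
continuously with $(q,\mu)$. So does $v$, which has the least real part and the
greatest imaginary part in the pair. Clearly $v(q,0)=\tilde q$, and
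$v\notin[1,\infty)$ because $P\ge2$ there.

On the line $x=\Re v$ the function $|F|$ is even in $y$, and for $y>0$
\begin{equation}\label{slope}
  \frac{\partial}{\partial y}\log|F(w)|=-\Im L(w)
  =2y\left[\frac{2x}{|1-w|^2\,|1+w|^2}-q\right].
\end{equation}
The bracket is strictly decreasing in $y$. If $\Im v>0$, it vanishes at $y=\Im v$,
since $L(v)$ is real. If $v$ is real, then $v$ is the first point of $(0,1)$ at
which $L$, starting from $L(0)=-2$, reaches $\mu$. The value of the bracket at
$y=0$ is then $-L'(v)/2\le0$. In both cases $|F|$ is largest at $v$.
\end{proof}

We first treat the time $t=1$. The limit in the next theorem is Andersson's. The
explicit bound provides the uniformity needed for a time interval.

\begin{theorem}\label{single}
Let $q>0$ and $a=\Re\tilde q$. For all $n\ge1$,
\begin{equation}\label{upper}
  \rho^1_n(q)\le C(q)\,\tilde H(q)^{n-1},\qquad
  C(q)=\frac{e^{qa^2}}{a\sqrt{\pi q}} .
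\end{equation}
Moreover, $\lim_{n\to\infty}\rho^1_n(q)^{1/n}=\tilde H(q)$.
\end{theorem}

\begin{proof}
The substitution $z=-nqw^2$ maps the imaginary axis $w=iy$ onto $z\ge0$ and turns
$e^{-z}$ into $e^{nqw^2}$.

\emph{Upper bound.} With $y=\tan(\theta/2)$ we have
\[
  B(w)=e^{-i\theta},\qquad d\theta=\frac{2\,dy}{1-w^2},\qquad
  \cos\theta=\frac{nq-z}{nq+z}.
\]
Thus $e^{-z}=\exp(-nq\tan^2(\theta/2))$ is a smooth, even, $2\pi$-periodic function
of $\theta$. Its $n$th Fourier sum is a real polynomial of degree at most $n$ in
$\cos\theta$, and therefore belongs to $\mathcal R^n_q$. For $k>n$ its Fourier
coefficients are
\[
  c_{-k}=c_k=\frac1\pi\int_{\mathbb R}e^{nqw^2}B(w)^k\,\frac{dy}{1-w^2}
  =\frac1\pi\,J_n\!\left(\frac{B(w)^{k-n-1}}{(1+w)^2}\right).
\]
Take $x=a$ in~\eqref{J}. On this line $|F|^n\le\tilde H(q)^{n-1}e^{q(a^2-y^2)}$ by
Lemma~\ref{line} with $\mu=0$, and
\[
  \sum_{k>n}\frac{|B(w)|^{k-n-1}}{|1+w|^2}
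  =\frac{1+|B(w)|}{|1+w|^2-|1-w|^2}\le\frac1{2a}.
\]
Consequently
\begin{equation}\label{tail}
  \rho^1_n(q)\le2\sum_{k>n}|c_k|
  \le\frac{\tilde H(q)^{n-1}}{\pi a}\int_{\mathbb R}e^{q(a^2-y^2)}\,dy
  =C(q)\,\tilde H(q)^{n-1}.
\end{equation}

\emph{Lower bound.} Fix $0<\mu<2q$, let $v=v(q,\mu)$ and $\beta=\Re v$, and define
\[
  g_n(w)=\left(\frac{1-e^{-n\mu(w-v)}}{w-v}\right)^{2}.
\]
This function is entire. Since $\mu>0$, it is $O(|w|^{-2})$ as $w\to\infty$ in
$\Re w\ge0$. For $r\in\mathcal R^n_q$, the function $R(w)=B(w)^n\,r(-nqw^2)$ is a
polynomial of degree at most $2n$ divided by $(1+w)^{2n}$, so it is bounded and
holomorphic on $\Re w\ge0$. Closing the contour to the right gives
$\int_{\mathbb R}R(iy)g_n(iy)\,dy=0$. We may therefore replace $F^n$ by $F^n-R$ in
$J_n(g_n)$ on the line $x=0$, where $|F^n-R|=|e^{-z}-r(z)|$. Taking the infimum
over $r$, we obtain
\begin{equation}\label{dual}
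  |J_n(g_n)|\le\rho^1_n(q)\int_{\mathbb R}\frac{4e^{2n\mu\beta}}{|iy-v|^2}\,dy
  =\frac{4\pi}{\beta}\,e^{2n\mu\beta}\,\rho^1_n(q).
\end{equation}
Now take $x=\beta$ in~\eqref{J} and substitute $w=v+is/n$. This gives
\[
  \frac{J_n(g_n)}{nF(v)^n}
  =\int_{\mathbb R}
   \left[e^{-i\mu s}\left(\frac{F(v+is/n)}{F(v)}\right)^{n}\right]
   \left(\frac{2\sin(\mu s/2)}{s}\right)^{2}ds .
\]
By Lemma~\ref{line}, the square bracket has modulus at most $1$. It tends to $1$
for each $s$, because $F(v+is/n)/F(v)=1+i\mu s/n+o(1/n)$. By dominated convergence,
the integral tends to $\int_{\mathbb R}(2\sin(\mu s/2)/s)^2\,ds>0$. Hence
$|J_n(g_n)|^{1/n}\to|F(v)|$, and~\eqref{dual} yields
\[
  \liminf_{n\to\infty}\rho^1_n(q)^{1/n}\ge e^{-2\mu\beta}\,|F(v)| .
\]
As $\mu\downarrow0$ we have $v\to\tilde q$, and the right-hand side tends to
$\tilde H(q)$. Together with~\eqref{upper}, this proves the limit.
\end{proof}

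The theorem of G\"uttel and Shao now follows by their rescaling of time.

\begin{theorem}\label{main}
Let $T=[t_{\min},t_{\max}]$ with $0<t_{\min}<t_{\max}$. For every $q>0$ the limit
$G(q)=\lim_{n\to\infty}\rho^T_n(q)^{1/n}$ exists and equals
$\max_{t\in T}\tilde H(qt)$. In particular,
\[
  \argmin_{q>0}G(q)
  =\argmin_{q>0}\,\sup_{z\in[qt_{\min},\,qt_{\max}]}\tilde H(z).
\]
\end{theorem}

\begin{proof}
The map $r(z)\mapsto r(z/t)$ is a bijection from $\mathcal R^n_q$ onto
$\mathcal R^n_{qt}$, so $\rho^t_n(q)=\rho^1_n(qt)$. By Lemma~\ref{line}, the
functions $\tilde H$ and $C$ are continuous on $(0,\infty)$. Let $t_*\in T$
maximize $\tilde H(qt)$. Then~\eqref{upper} gives
\[
  \rho^1_n(qt_*)\le\rho^T_n(q)
  \le\Big(\max_{t\in T}C(qt)\Big)\tilde H(qt_*)^{n-1}.
\]
The $n$th roots of both outer terms tend to $\tilde H(qt_*)$, the left one by
Theorem~\ref{single}.
\end{proof}

This completes the proof of the main result. To see that there is exactly one
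minimizer, one needs the shape of $\tilde H$. It is found
in~\cite[Theorem~2.3]{GS} by Cardano's formula, but the cubic need not be solved.

\begin{theorem}\label{shape}
The function $\tilde H$ is strictly decreasing on $(0,1/\sqrt2\,]$ and strictly
increasing on $[1/\sqrt2,\infty)$. Its minimum is $\sqrt2-1$, and it tends to $1$
as $q\downarrow0$ and as $q\to\infty$.
\end{theorem}

\begin{proof}
For $q\ne3\sqrt3/2$ the roots of~\eqref{cubic} are simple, so $\tilde q$ is
differentiable in $q$. Since $L(\tilde q)=0$,
\begin{equation}\label{envelope}
  \frac{d}{dq}\log\tilde H(q)
  =\Re\Big(\tilde q^2+L(\tilde q)\,\frac{d\tilde q}{dq}\Big)=\Re(\tilde q^2).
\end{equation}
As $\tilde H$ is continuous, monotonicity follows once we show that
$\Re(\tilde q^2)$ has the sign of $q-1/\sqrt2$. If $\tilde q$ is real, then
$\tilde q\in(0,1)$ and $q=1/(\tilde q-\tilde q^3)>1$, so both are positive.
Otherwise the roots are $\tilde q$, its conjugate, and $-m$, where $m>1$ and
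$m^3-m=1/q$. Their squares sum to $2$, so $2\Re(\tilde q^2)=2-m^2$. This has the
required sign, because $m$ is strictly decreasing in $q$ and equals $\sqrt2$ at
$q=1/\sqrt2$.

At $q=1/\sqrt2$ we have $\tilde q=e^{i\pi/4}$ and $\tilde H=\tan(\pi/8)=\sqrt2-1$.
Finally, \eqref{cubic} gives
$\tilde H(q)=|B(\tilde q)\exp(\tilde q/(1-\tilde q^2))|$. As $q\downarrow0$, we have
$|\tilde q-\tilde q^3|=1/q\to\infty$, so $|\tilde q|\to\infty$. As $q\to\infty$, the
roots tend to $-1,0,1$, so $\tilde q\to0$. In both cases $\tilde H(q)\to1$.
\end{proof}

It follows that $G(q)=\max\{\tilde H(qt_{\min}),\tilde H(qt_{\max})\}$. Both terms
strictly decrease for $q\le1/(\sqrt2\,t_{\max})$, and both strictly increase for
$q\ge1/(\sqrt2\,t_{\min})$. In between, the first strictly decreases to $\sqrt2-1$
while the second strictly increases from $\sqrt2-1$. They therefore cross at
exactly one point $\widehat q$, and $\widehat q$ is the unique minimizer of $G$.
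This is the rule $\tilde H(\widehat q\,t_{\min})=\tilde H(\widehat q\,t_{\max})$
by which the pole is selected in~\cite{GS}.

\section{Error bounds for computable approximants}\label{evaluation}

The approximant behind~\eqref{tail} is a truncated Chebyshev series in the variable
$\xi=(nq-z)/(nq+z)$, which does not change when $(z,q)$ is replaced by $(tz,qt)$.
Let $r_{t,n}$ be the Chebyshev series of $\exp(-tz)$ in $\xi$, truncated at degree
$n$. By~\eqref{matrix} and~\eqref{tail},
\[
  \|r_{t,n}(A)\bm b-\exp(-tA)\bm b\|_2
  \le C(qt)\,\tilde H(qt)^{n-1}\,\|\bm b\|_2
\]
for all $q,t>0$, all $n\ge1$ and every symmetric positive semidefinite $A$. When
$qt=1/\sqrt2$, the factor multiplying $\|\bm b\|_2$ is at most
$1.36\,(\sqrt2-1)^{n-1}$.

In practice one may prefer Chebyshev interpolation, as in~\cite[Section~3.1]{GS}.
At the points $\xi_j=\cos(j\pi/n)$, $0\le j\le n$, every Chebyshev polynomial
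agrees with a Chebyshev polynomial of degree at most $n$~\cite[Chapter~4]{Tre}.
Each term of the tail thus contributes at most twice its supremum norm to the
interpolation error, and the same bound holds with $2C(qt)$ in place of $C(qt)$.

\section{Conclusions}\label{conclusions}

For a fixed ratio $q>0$ and a compact interval of positive times, the convergence
rate follows from one fact: $|F|$ attains its maximum over a vertical line at the
point $v(q,\mu)$. The case $\mu=0$ gives the upper bound, and the limit
$\mu\downarrow0$ gives the lower bound. The argument does not recover the factor
$n^{-1/2}$ found in~\cite{XZ,XZ2} for $q<3\sqrt3/2$, which plays no part in
Theorem~\ref{main}. It would be interesting to know whether a similar test function
can carry the rates for sectors in~\cite{XZ2} past the point where the saddles
merge.

\end{document}
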